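# Exact Worst-Case Error of the Forward–Backward Iteration in Dynamic Data Valuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural dynamic data valuation (NDDV) treats a mean-field control problem by forward–backward sweeps that hold the population mean fixed. We determine the best relative error estimate that this iteration admits. For nonnegative convex state costs and a quadratic control cost, relaxed sweeps converge to a unique fixed point. The worst-case ratio of its loss to the optimal loss is an explicit function $\Gamma(\tau)$ of $\tau$, the mean-reversion rate times the horizon. It satisfies $\Gamma(\tau)-1\sim4\tau^2/\pi^2$ for small $\tau$, and $\Gamma(\tau)=\tau-\frac\pi2\sqrt\tau+O(1)$ for large $\tau$. The constant is sharp for every dataset size, dimension and noise level. We also show that the computed data values and the values at the optimal control can be any two vectors with zero sum.

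**Keywords:** Data valuation, Mean-field control, Price of anarchy, Lower bounds.

## 1. Introduction

A data valuation method assigns each training point a score that measures its usefulness. Shapley-type scores [3] are defined through retraining on many subsets. NDDV [2] instead reads all scores from the states and co-states of one stochastic control problem, in which every point is attracted to the mean of the dataset.

Liang, Gao and Zhang [1] state error and convergence estimates for NDDV, including asymptotic stationarity of the training loss. Their argument identifies the control gradient of the Hamiltonian with the negative gradient of the loss. However, their Algorithm 1 computes co-states with the mean held fixed, and for these co-states the identity fails. The revised version of [2] bounds the resulting discrepancy along a given control in terms of the omitted mean-field derivatives, whose smallness remains a hypothesis. Neither work determines how far the output of the iteration can be from the optimum.

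This is a question about the price of anarchy, because a fixed point of the iteration is a mean-field equilibrium for the dynamics of Carmona, Fouque and Sun [4]. Graber [5] and Carmona, Graves and Tan [6] compare equilibrium and optimal costs in linear–quadratic models. Cardaliaguet and Rainer [7] estimate the gap in terms of the solution of a given game. To our knowledge, no exact worst-case constant over all convex costs, of the kind known for classes of routing games [8, 9], was available for these dynamics.

Our contributions are the following.

- **Exact error estimate.** Every fixed point has loss at most $\Gamma(\tau)$ times the optimum, where $\Gamma(\cdot)$ is the inverse of the function in (7) (Theorem 1).
- **Convergence to a biased limit.** The fixed point is unique, and relaxed sweeps reach it geometrically (Theorem 2).
- **Matching lower bound.** No smaller constant is valid, for any dataset size, dimension or noise level (Theorem 3). Refining the time grid does not remove the error (Corollary 2).
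- **Arbitrary errors in the values.** For every $\tau>0$, the computed ranking can be unrelated to the ranking at the optimum, or be its exact reverse (Theorem 4).

The upper bound follows the pattern of smoothness arguments [9], and its pairing with an extremal instance follows performance estimation [10]. The new ingredient is a time-dependent multiplier that solves a free-boundary problem. A constant multiplier cannot give a bound below $1+\tau^2/\pi^2$.

## 2. Problem Formulation and Preliminaries

We work in continuous time, as Algorithm 1 of [1] does. The Euler scheme is treated in Section 5.2.

### 2.1 Controlled Dynamics

Point $i\in\{1,\dots,N\}$ has a state $X_{i,t}\in\mathbb R^d$ with drift $a(\mu_t-X_{i,t})+\psi_{i,t}$, where $\mu_t$ is the mean state and $a>0$. Rescaling time and controls makes $a=1$. The horizon then becomes $\tau$, which is $aT\Delta t$ in the notation of [1].

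Stack the states in $\mathbb R^{Nd}$, with inner product $x\cdot y=\frac1N\sum_i x_i^\top y_i$. Let $\Pi$ be the orthogonal projection that replaces each component by the mean. Then
$$
dX_t=(\Pi X_t-X_t+\psi_t)\,dt+\sigma\,dW_t,\qquad 0\le t\le\tau, \tag{1}
$$
with $X_0$ given. Here $\sigma$ is any constant matrix, which includes the common noise of [1]. Controls are square integrable and progressively measurable for the Brownian filtration. We write $\mathbb E_t$ for conditional expectation at time $t$.

### 2.2 Cost Functional

The running cost of point $i$ is $\frac12|\psi_i|^2+F_{i,t}(X_i)$. Any common positive coefficient of $|\psi_i|^2$ reduces to this case by scaling the loss. The weighted terminal cost is $G_i=\mathcal V(\Phi_i;\theta)\Phi_i$, with the weighting parameter $\theta$ fixed. Put $F_t(X)=\frac1N\sum_iF_{i,t}(X_i)$ and $G(X)=\frac1N\sum_iG_i(X_i)$.

Let $\nu=dt+\delta_\tau$. An integrand against $\nu$ has a running part and a separate terminal value, and the terminal value of $F_t$ is $G$. The loss is
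$$
\mathcal L(\psi)=\tfrac12\,\mathbb E\int_0^\tau|\psi_t|^2dt+\mathcal G(X),\qquad \mathcal G(X)=\mathbb E\int F_t(X_t)\,\nu(dt). \tag{2}
$$
We regard $\mathcal G$ as a functional on the Hilbert space $\mathbb H$ of progressively measurable integrands, with $\langle p,v\rangle=\mathbb E\int p_t\cdot v_t\,\nu(dt)$.

### 2.3 Hamiltonian and Adjoint Variables

Up to a term independent of the state and the control, the Hamiltonian is $(\mu-X+\psi)\cdot Y-\frac12|\psi|^2-F_t(X)$. It is maximized at $\psi=Y$. Differentiating in $X$ with $\mu$ fixed gives the co-state equation
$$
dY_t=\bigl(Y_t+\nabla F_t(X_t)\bigr)dt+Z_t\,dW_t,\qquad Y_\tau=-\nabla G(X_\tau).
$$
Its solution is
$$
Y=-B\,\nabla\mathcal G(X),\qquad (Bp)_t:=\mathbb E_t\int_{[t,\tau]}e^{t-s}p_s\,\nu(ds). \tag{3}
$$
A *sweep* solves (1) and (3) for the current control $\psi^j$ and sets
$$
\psi^{j+1}=(1-\alpha)\psi^j+\alpha Y^j,\qquad 0<\alpha\le1. \tag{4}
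$$
Algorithm 1 of [1] is the case $\alpha=1$. For every $\alpha$, the fixed points are the controls with $\psi=Y$.

### 2.4 Dynamic Valuation Definition

As in [1], the values associated with a control are
$$
\phi_i=U_i-\frac1{N-1}\sum_{n\ne i}U_n,\qquad U_i=-X_{i,\tau}^\top Y_{i,\tau}=X_{i,\tau}^\top\nabla G_i(X_{i,\tau}). \tag{5}
$$
They always sum to zero.

### 2.5 Regularity Assumptions

**Assumption 1.** The functions $F_{i,t}$ and $G_i$ are nonnegative, convex and twice continuously differentiable. Their gradients and Hessians are bounded by some $K<\infty$. The running costs and their gradients are continuous in $t$.

An *instance* is a choice of initial states and of costs satisfying Assumption 1. The constant $K$ may depend on the instance. Our lower-bound instances have $\mathcal V\equiv1$ and satisfy Assumptions 1–2 of [1].

## 3. Error Estimate

We construct an extremal profile and then use it to compare a fixed point with an arbitrary control.

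### 3.1 Auxiliary Lemma: Duality

**Lemma 1.** Let $p\in\mathbb H$. Let $v$ be adapted and absolutely continuous, with $v_0=0$ and $\dot v$ square integrable. Then
$$
\langle p,v\rangle=\mathbb E\int_0^\tau (Bp)_t\cdot(\dot v_t+v_t)\,dt .
$$

*Proof.* Substitute $v_s=\int_0^se^{t-s}(\dot v_t+v_t)\,dt$, exchange the integrals, and condition at time $t$. ∎

### 3.2 The Extremal Profile

Fix $\Gamma>1$ and put $\gamma=\Gamma-1$. For $0<s\le1/(2\Gamma-1)$ and $k>0$, define
$$
D(s)=(1-s)\bigl(1-(2\Gamma-1)s\bigr),
$$
$$
g(k,s)=\Gamma+\frac k2-\frac{1-D(s)}{2k}-\ln\frac ks-\Bigl(2-\frac1\Gamma\Bigr)s .
$$
Differentiation gives
$$
\partial_kg=\frac{(k-1)^2-D(s)}{2k^2},\qquad 
\partial_sg=\bigl(\Gamma-(2\Gamma-1)s\bigr)\Bigl(\frac1{\Gamma s}-\frac1k\Bigr). \tag{6}
$$
Hence $\min_{1\le k\le\Gamma}g(k,s)$ is strictly increasing in $s$. It tends to $-\infty$ as $s\downarrow0$. At $s=1/(2\Gamma-1)$ it equals $\Gamma-1/\Gamma-\ln(2\Gamma-1)$. This expression is positive, because it vanishes at $\Gamma=1$ and has derivative $1+\Gamma^{-2}-2/(2\Gamma-1)>0$.

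The minimum therefore vanishes at a unique $s=k_1\in(0,1/(2\Gamma-1))$, which depends continuously on $\Gamma$. By (6), it is attained at
$$
k_2=\min\bigl\{\Gamma,\,1+\sqrt{D(k_1)}\bigr\}.
$$
Define
$$
\boxed{\;
\mathcal T(\Gamma)=\sqrt{\tfrac\gamma\Gamma}\,\arctan\!\Bigl(\sqrt{\tfrac\gamma\Gamma}\,\frac{k_1}{1-k_1}\Bigr)+\ln\frac{k_2}{k_1}
+\sqrt\gamma\,\Bigl(\arctan\sqrt\gamma-\arctan\frac{k_2-1}{\sqrt\gamma}\Bigr).\;} \tag{7}
$$
Corollary 1 will show that $\mathcal T$ is a bijection from $(1,\infty)$ to $(0,\infty)$. For example, $\mathcal T(2)\approx2.75$.

In the next lemma, $-k$ and $-\ell$ are the two controls of the worst instance, $u$ is the gap between their states, and $m$ is the multiplier.

**Lemma 2.** Let $\tau=\mathcal T(\Gamma)$. There are Lipschitz, piecewise smooth functions $k,\ell,u,m$ on $[0,\tau]$ with the following properties, where $q:=k-\dot k$.

- (a) $\dot u=\ell-k$, $u(0)=0$, and $u(t)\ge c_0t$ for some $c_0>0$.
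- (b) $\frac d{dt}(mu)+mu=\Gamma\ell-k$.
- (c) $\Gamma\dot\ell=-mq$, $\ \Gamma\ell(\tau)=k(\tau)>0$, and $m(\tau)=1$.
- (d) $1\le m\le\Gamma$ and $-m\le\dot m\le0$.
- (e) $m=\Gamma$ where $q<0$, and $m=1$ where $q>0$.

*Proof.* Split $[0,\tau]$ at $t_1<t_2$ into intervals whose lengths are the three terms of (7). Write $D=D(k_1)$.

*First interval.* With $\omega=\sqrt{\Gamma/\gamma}$, set
$$
m=\Gamma,\qquad u=c_1\sin\omega t,\qquad k=\omega^2u,\qquad \ell=k+\dot u .
$$
Choose $c_1>0$ so that $k(t_1)=k_1$. Since $\tan\omega t_1=k_1/(\omega(1-k_1))$, we get $\dot u(t_1)=1-k_1$ and $\ell(t_1)=1$. The differential equations in (a)–(c) follow from $\Gamma u=\gamma k$ and $\ddot u=-k$. Moreover, $\dot u>0$ and
$$
\frac u{\dot u}\le\frac{\gamma k_1}{\Gamma(1-k_1)}<1 .
$$
Thus $q=\omega^2(u-\dot u)<0$.

*Second interval.* Set $\ell=1$ and $k=k_1e^{t-t_1}$, so that $q=0$ and $k(t_2)=k_2$. Put
$$
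u=\ln\frac k{k_1}-k+\Bigl(2-\frac1\Gamma\Bigr)k_1,\qquad v=\Gamma-\frac k2-\frac{1-D}{2k}.
$$
Then $\dot u=1-k$ and $\dot v+v=\Gamma-k$. At $t_1$ we have $v=\Gamma u=\gamma k_1$, which matches the first interval. Since $v-u=g(k,k_1)$, we have $v=u$ at $t_2$. There (6) gives $\dot v\le\dot u$, and so
$$
u(t_2)=\Gamma-k_2-\dot v(t_2)\ge\gamma,\qquad\text{with equality if }k_2=1+\sqrt D. \tag{8}
$$

We claim that $u>0$ and that $m:=v/u$ decreases from $\Gamma$ to $1$. For $c\in[1,\Gamma]$,
$$
k\,\frac d{dt}(v-cu)=P_c(k):=\bigl(c-\tfrac12\bigr)k^2-ck+\tfrac12(1-D).
$$
The quadratic $P_c$ is convex, and $P_c(1)=-D/2<0$. So on $[t_1,t_2]$ the function $v-cu$ rises, then strictly falls, then rises. Either rise may be absent. Its endpoint values are $(\Gamma-c)u(t_1)\ge0$ and $(1-c)u(t_2)\le0$.

- For $c=\Gamma$, the first rise is absent because $P_\Gamma(k_1)=0$. Hence $v<\Gamma u$ on $(t_1,t_2]$.
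- For $c=1$, the last rise is absent because $P_1(k_2)\le0$. Hence $v>u$ on $[t_1,t_2)$.
- For $1<c<\Gamma$, both endpoint inequalities are strict, so $v-cu$ has exactly one zero.

The first two facts give $u>0$ and $1\le m\le\Gamma$. Together, the three facts show that $m$ takes each value in $[1,\Gamma]$ once. This proves the claim.

The equations in (a)–(c) now hold on this interval. Those in (a) and (b) imply
$$
(\dot m+m)u=(\Gamma-m)\ell+(m-1)k. \tag{9}
$$
The right side is nonnegative, which completes (d).

*Third interval.* If $k_2=\Gamma$, then $\tau=t_2$ and the endpoint conditions in (c) already hold. Otherwise (8) gives $u(t_2)=\gamma$. Set
$$
m=1,\qquad u=c_2\cos\vartheta,\qquad \vartheta=\frac{t-t_2}{\sqrt\gamma}+\arctan\frac{k_2-1}{\sqrt\gamma},\qquad \ell=\frac u\gamma,\qquad k=\ell-\dot u,
$$
with $c_2$ chosen so that $u(t_2)=\gamma$. Then $\ell(t_2)=1$ and $k(t_2)=k_2$. The equations in (a) and (b) are immediate. From $\ddot u=-u/\gamma$ we obtain $q=-\Gamma\dot u/\gamma=-\Gamma\dot\ell>0$. At $t=\tau$ we have $\tan\vartheta=\sqrt\gamma$, so $\dot u=-u$ and $k=\Gamma\ell>0$.

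Finally, $u$ is positive on $(0,\tau]$ and $\dot u(0)>0$, which gives $u(t)\ge c_0t$. ∎

### 3.3 A Pathwise Inequality

If $X$ and $X'$ are driven by controls $\psi$ and $\psi'$, the noise cancels in $\xi=X-X'$:
$$
\dot\xi=\Pi\xi-\xi+\psi-\psi',\qquad \xi_0=0. \tag{10}
$$

**Lemma 3.** Let $\tau=\mathcal T(\Gamma)$. For all square-integrable paths $\psi,\psi'$, with $\xi$ given by (10),
$$
J(\psi,\psi'):=\int_0^\tau\Bigl[\frac\Gamma2|\psi'|^2-\frac12|\psi|^2+\psi\cdot\Bigl(\frac d{dt}(m\xi)+m\xi\Bigr)\Bigr]dt\ \ge\ 0 .
$$
Equality holds if every point uses the controls $\psi=-k$ and $\psi'=-\ell$ along one fixed unit vector.

*Proof.* In an orthonormal eigenbasis of $\Pi$, both (10) and $J$ split into scalar problems of two types.

*Range of $\Pi$.* Here $\dot\xi=\psi-\psi'$, and the integrand equals $Q(\psi,\psi')+(\dot m+m)\psi\xi$, where
$$
Q(x,y)=\bigl(m-\tfrac12\bigr)x^2-mxy+\tfrac\Gamma2y^2 .
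$$
The form $Q$ is nonnegative, because $m^2\le\Gamma(2m-1)$.

We complete the square along the profile, as in the classical Jacobi condition. For $t>0$, put
$$
z=\xi/u,\qquad w=\Gamma\ell-mk,\qquad b=(\dot m+m)u .
$$
Equation (9), which holds on all three intervals, and Lemma 2(a),(c) give
$$
(2m-1)k-m\ell=b-w,\qquad 2Q(k,\ell)=bk+w\dot u,\qquad u\dot w=-bk .
$$
Consequently,
$$
Q(\psi+kz,\psi'+\ell z)=Q(\psi,\psi')+bz\psi-wz\dot\xi+Q(k,\ell)z^2,
$$
$$
\frac d{dt}\,\frac{w\xi^2}{2u}=wz\dot\xi-Q(k,\ell)z^2 .
$$
The right sides add up to the integrand. The boundary term $w\xi^2/(2u)$ vanishes at $\tau$, because $w(\tau)=0$. It tends to zero as $t\downarrow0$, because $\xi_t^2/u(t)\le c_0^{-1}\int_0^t\dot\xi^2$. The contribution to $J$ is therefore
$$
\int_0^\tau Q(\psi+kz,\psi'+\ell z)\,dt\ge0.
$$
For $(\psi,\psi')=(-k,-\ell)$ we have $z=1$, and this integral is zero.

*Kernel of $\Pi$.* Put $f=\psi-\psi'$, so that $\xi_t=\int_0^te^{s-t}f_s\,ds$. The integrand equals
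$$
\tfrac\gamma2\psi^2-\psi\,Af+\tfrac\Gamma2f^2\ \ge\ \tfrac\Gamma2f^2-\tfrac1{2\gamma}(Af)^2,\qquad Af:=(\Gamma-m)f-\dot m\xi .
$$
By Lemma 2(d), $(Af)_t$ combines values of $f$ with nonnegative weights of total mass at most $\Gamma-m-\dot m\le\Gamma$. The Cauchy–Schwarz inequality and $e^{s-t}\le1$ give
$$
(Af)_t^2\le\Gamma\Bigl[(\Gamma-m(t))f_t^2-\dot m(t)\int_0^tf_s^2\,ds\Bigr].
$$
Integrating and using $m(\tau)=1$ yields $\int(Af)^2\le\Gamma\gamma\int f^2$. This contribution is also nonnegative. ∎

### 3.4 Main Error Estimate

**Theorem 1.** Let $\Gamma>1$ and $\tau=\mathcal T(\Gamma)$. For every $N$, $d$, $\sigma$ and every instance, each fixed point $\psi$ satisfies
$$
\mathcal L(\psi)\le\Gamma\,\min_{\psi'}\mathcal L(\psi').
$$

*Proof.* Let $p=\nabla\mathcal G(X)$, so that $\psi=-Bp$, and let $\psi'$ be any control. Nonnegativity of the costs, the bounds $1\le m\le\Gamma$, and convexity give
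$$
F_t(X_t)-\Gamma F_t(X'_t)\le m(t)\bigl(F_t(X_t)-F_t(X'_t)\bigr)\le m(t)\,p_t\cdot\xi_t .
$$
The same holds for the terminal cost. Integrate against $\nu$ and apply Lemma 1 with $v=m\xi$:
$$
\mathcal G(X)-\Gamma\mathcal G(X')\le-\mathbb E\int_0^\tau\psi\cdot\Bigl(\frac d{dt}(m\xi)+m\xi\Bigr)dt .
$$
Adding the control costs gives $\mathcal L(\psi)-\Gamma\mathcal L(\psi')\le-\mathbb EJ(\psi,\psi')\le0$. ∎

**Remark 1.** For large $\tau$ the multiplier must vary in time. Take a constant $m\ge1$ and $\xi=\sin(\pi t/\tau)$ in the range of $\Pi$, and minimize $J$ over $\psi$ with $\psi'=\psi-\dot\xi$. Then $J\ge0$ forces
$$
\Gamma\ge\frac{m^2}{2m-1}\Bigl(1+\frac{\tau^2}{\pi^2}\Bigr)\ge1+\frac{\tau^2}{\pi^2}.
$$

**Remark 2.** The proof also covers a control shared by all points, as in [2]. In that case $\psi=\Pi Y$ and $\xi=\Pi\xi$, and the application of Lemma 1 is unchanged.

## 4. Convergence Analysis

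We next show that the fixed point exists and that the iteration finds it. The gap argument is a standard one for fictitious play and conditional gradient methods [11, 12]. It applies here because of the following monotonicity property.

### 4.1 Preliminary Lemma

Let $X^\circ$ be the uncontrolled state. Write $X=X^\circ+S\psi$, where $S\psi$ solves (10) with $\psi'=0$. The operator $M=SB$ is bounded on $\mathbb H$.

**Lemma 4.** For every $r\in\mathbb H$, $\langle r,Mr\rangle\ge0$.

*Proof.* Put $\psi=Br$ and $\xi=S\psi$. Since $\Pi\dot\xi=\Pi\psi$, Lemma 1 gives
$$
\langle r,\xi\rangle=\mathbb E\int_0^\tau\psi\cdot(\psi+\Pi\xi)\,dt=\mathbb E\int_0^\tau|\psi|^2dt+\tfrac12\,\mathbb E|\Pi\xi_\tau|^2. \qquad∎
$$

### 4.2 Convergence of the Sweeps

**Theorem 2.** Every instance has exactly one fixed point, and it depends continuously on $X^\circ\in\mathbb H$. If $0<\alpha\le\min\{1,(2K^2\|M\|^2)^{-1}\}$, then iteration (4) started at $\psi^0=0$ converges to it geometrically.

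*Proof.* We have $\psi^j=-Bp^j$ and $X^j=X^\circ-Mp^j$, where
$$
p^0=0,\qquad p^{j+1}=p^j+\alpha r^j,\qquad r^j=\nabla\mathcal G(X^j)-p^j .
$$
With $\mathcal G^*$ the convex conjugate, put $E(X,p)=\mathcal G(X)+\mathcal G^*(p)-\langle p,X\rangle$ and $E_j=E(X^j,p^j)$. Then $E_0\le\mathcal G(X^\circ)$. Since $\nabla\mathcal G$ is $K$-Lipschitz, $\|r^j\|^2\le2KE_j$.

The function $E(X^j,\cdot)$ is convex and vanishes at $\nabla\mathcal G(X^j)$. Hence $E(X^j,p^{j+1})\le(1-\alpha)E_j$. Using $X^{j+1}-X^j=-\alpha Mr^j$, smoothness and Lemma 4, we get
$$
E_{j+1}\le(1-\alpha)E_j-\alpha(1-\alpha)\langle r^j,Mr^j\rangle+\tfrac K2\alpha^2\|Mr^j\|^2\le\bigl(1-\tfrac\alpha2\bigr)E_j .
$$
Thus $r^j\to0$ geometrically. So $p^j$ converges geometrically to a solution of $p=\nabla\mathcal G(X^\circ-Mp)$, and $-Bp$ is a fixed point.

Consider two such solutions, for possibly different $X^\circ$, and denote differences by $\Delta$. Cocoercivity of $\nabla\mathcal G$ and Lemma 4 give
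$$
K^{-1}\|\Delta p\|^2\le\langle\Delta p,\Delta X^\circ-M\Delta p\rangle\le\|\Delta p\|\,\|\Delta X^\circ\|.
$$
This proves uniqueness and continuity. ∎

## 5. Sharpness Verification

### 5.1 Worst-Case Instances

**Theorem 3.** Let $\Gamma>1$ and $\tau=\mathcal T(\Gamma)$. Fix any $N$, $d$ and $\sigma$. The supremum of $\mathcal L(\psi)/\min\mathcal L$ over instances with $\min\mathcal L>0$, where $\psi$ is the fixed point, equals $\Gamma$.

*Proof.* By Theorem 1, only the lower bound is needed. First take $\sigma=0$. Let all points start at zero and share costs that depend only on the first coordinate. Under a common control, (1) reduces to the scalar equation $\dot X=\psi$.

Choose a deterministic $p$ with continuous running part and an arbitrary terminal value. Put
$$
\psi=-Bp,\qquad X_t=\int_0^t\psi,\qquad X'_t=-\int_0^t\ell,\qquad \eta_t=p_t(X_t-X'_t).
$$
Let $\chi$ be smooth and convex, with $\chi(s)=s^+$ for $|s|\ge\varepsilon$. Define the running and terminal costs by
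$$
F_t(x)=\chi\bigl(p_t(x-X_t)+\eta_t^++2\varepsilon\bigr). \tag{11}
$$
They satisfy Assumption 1. Their derivative at $X_t$ is $p_t$, so $\psi$ is the fixed point. Also $F_t(X_t)=\eta_t^++2\varepsilon$ and $F_t(X'_t)=\eta_t^-+2\varepsilon$. Letting $\varepsilon\downarrow0$ shows that the supremum is at least
$$
\frac{\frac12\int\psi^2dt+\int\eta^+d\nu}{\frac12\int\ell^2dt+\int\eta^-d\nu}. \tag{12}
$$

Give $q$ the terminal value $k(\tau)$, so that $Bq=k$. Expression (12) is continuous in $p\in L^1(\nu)$, so we may let $p\to q$. Then $\psi=-k$ and $\eta=qu$. Lemma 2(c),(e) gives $\eta^+-\Gamma\eta^-=mqu$. By Lemmas 1 and 3, the numerator of (12) minus $\Gamma$ times its denominator is
$$
\tfrac12\int k^2dt-\tfrac\Gamma2\int\ell^2dt+\langle q,mu\rangle=-J(-k,-\ell)=0 .
$$
Hence (12) equals $\Gamma$.

For general $\sigma$, fix an instance (11) and add the noise $\sigma/s$. As $s\to\infty$, the losses of the fixed point and of the control $-\ell$ tend to their noiseless values, by Theorem 2. Now multiply states, controls and noise by $s$, and replace each cost $F(x)$ by $s^2F(x/s)$. This restores the noise $\sigma$ and multiplies every loss by $s^2$. ∎

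### 5.2 Size of the Constant and Time Discretization

**Corollary 1.** The map $\mathcal T$ is an increasing bijection from $(1,\infty)$ to $(0,\infty)$. Its inverse, the exact worst-case ratio, satisfies
$$
\Gamma(\tau)=1+\Bigl(\frac4{\pi^2}+o(1)\Bigr)\tau^2\quad(\tau\to0),\qquad 
\Gamma(\tau)=\tau-\frac\pi2\sqrt\tau+O(1)\quad(\tau\to\infty).
$$

*Proof.* The map is continuous, and Theorem 3 shows that it is injective. It remains to find its behavior at both ends.

For $\Gamma\ge2$ we have $k_2<2$ and equality in (8). Hence
$$
\ln(k_2/k_1)=\gamma+k_2-(2-1/\Gamma)k_1=\Gamma+O(1).
$$
Formula (7) then gives $\mathcal T(\Gamma)=\Gamma+\frac\pi2\sqrt\Gamma+O(1)$.

For $\gamma\downarrow0$, fix $\varepsilon>0$ and put $y=\varepsilon\sqrt\gamma$ and $s=1-y$. Then $D(s)=y^2(1+o(1))$ and $g(s,s)=\gamma^2s/\Gamma$. Integrating (6) in $k$ gives
$$
g(1,s)=\gamma^2s/\Gamma-\bigl(\tfrac13+o(1)\bigr)y^3<0
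$$
for small $\gamma$. So $k_1>s$, and therefore $1-k_1=o(\sqrt\gamma)$. The first term of (7) is then $(\frac\pi2+o(1))\sqrt\gamma$, and the other two are $o(\sqrt\gamma)$. Inverting the two expansions completes the proof. ∎

For $h=\tau/T$, consider the Euler scheme for (1), with the time integrals in (2) replaced by left Riemann sums. Call its loss $\mathcal L_h$. Its fixed points satisfy
$$
\psi_n=\mathbb E_nY_{n+1},\qquad Y_n=(1-h)\mathbb E_nY_{n+1}-h\nabla F_{nh}(X_n),\qquad Y_T=-\nabla G(X_T).
$$

**Corollary 2.** The worst-case ratio of the Euler scheme, over all instances and noise levels, tends to $\Gamma(\tau)$ as $h\to0$.

*Proof.* Put $m_n=m(nh)$ and $v_n=m_n\xi_n$. Since $v_{n+1}$ is known at step $n$, summation by parts gives the analogue of Lemma 1. In it, $\dot v+v$ is replaced by
$$
\frac{v_{n+1}-v_n}h+v_n=m_{n+1}(\Pi\xi_n-\xi_n+\psi_n-\psi'_n)+\Bigl(\frac{m_{n+1}-m_n}h+m_n\Bigr)\xi_n .
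$$
Extend the controls as step functions. The Euler and exact solutions of (10) differ by $O(h)\|\psi-\psi'\|$ in $L^2(0,\tau)$. Also, $m$ is Lipschitz, and $(m_{n+1}-m_n)/h$ is the average of $\dot m$ over a step. So the discrete analogue of $J$ differs from $J$ by at most $Ch(\|\psi\|^2+\|\psi'\|^2)$, with $C$ depending only on $\tau$. The proof of Theorem 1 now gives
$$
(1-2Ch)\,\mathcal L_h(\psi)\le(\Gamma+2Ch)\,\mathcal L_h(\psi').
$$

Conversely, the costs (11) are affine in a uniform neighborhood of $X$. With $\sigma=0$, the Euler trajectory generated by the gradients $p$ converges uniformly to $X$. Its control is therefore a fixed point for small $h$. The losses of this control and of $-\ell$ converge as Riemann sums. ∎

### 5.3 Terminal Costs

Without running state costs the constant has a closed form, and one unrelaxed sweep already produces the worst case. Write $\kappa_t=e^{t-\tau}$.

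**Proposition 1.** Among instances with $F_{i,t}\equiv0$, the worst-case ratio is
$$
\Gamma_0(\tau)=\frac{\tau}{\int_0^\tau(2\kappa-\kappa^2)\,dt}=\frac{2\tau}{(1-e^{-\tau})(3-e^{-\tau})}.
$$
It is approached by noiseless instances on which (4), with $\alpha=1$ and $\psi^0=0$, reaches the fixed point in one sweep.

*Proof.* Let $\pi_t=\mathbb E_t\nabla G(X_\tau)$, so that $\psi_t=-\kappa_t\pi_t$. By (10),
$$
\xi_\tau=\int_0^\tau\bigl(\Pi+\kappa_t(I-\Pi)\bigr)(\psi_t-\psi'_t)\,dt.
$$
Use $G(X_\tau)-\Gamma_0G(X'_\tau)\le\nabla G(X_\tau)\cdot\xi_\tau$ and minimize pointwise over $\psi'_t$. This gives
$$
\Gamma_0\mathcal L(\psi')-\mathcal L(\psi)\ge\frac12\int_0^\tau\Bigl[\bigl(2\kappa-\kappa^2-\Gamma_0^{-1}\bigr)\mathbb E|\Pi\pi_t|^2+\bigl(1-\Gamma_0^{-1}\bigr)\kappa^2\,\mathbb E|(I-\Pi)\pi_t|^2\Bigr]dt .
$$
The second term is nonnegative. In the first, $2\kappa-\kappa^2-\Gamma_0^{-1}$ is increasing and has integral zero. The factor $\mathbb E|\Pi\pi_t|^2$ is nondecreasing because $\pi$ is a martingale. Chebyshev's integral inequality gives the upper bound.

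For the lower bound, use only the terminal cost in (11). Take $p$ with running part $0$ and terminal value $1$, and replace $\ell$ by $1/\Gamma_0$. Then $\eta_\tau=\int(\kappa-\kappa^2)>0$. The numerator and denominator of (12) are $\tau/(2\Gamma_0)$ and $\tau/(2\Gamma_0^2)$. The uncontrolled endpoint $0$ lies to the right of $X_\tau$, where $G'=1$, so the first sweep returns the fixed point. ∎

### 5.4 Data Values

**Theorem 4.** Let $\tau>0$ and $N\ge2$, and let $\phi,\phi^*\in\mathbb R^N$ each have zero sum. There is an instance with $d=1$ and $\sigma=0$ on which (4), with $\alpha=1$ and $\psi^0=0$, converges in one sweep and returns the values $\phi$, while the minimizer of $\mathcal L$ has the values $\phi^*$.

*Proof.* Take no running state cost, and let all points start at $x$. Put $I_1=\int\kappa<\tau$ and $I_2=\int\kappa^2$. For $p,p^*\in\mathbb R^N$, the controls $\psi_t=-\kappa_tp$ and $\psi_t^*=-(\Pi+\kappa_t(I-\Pi))p^*$ have endpoints
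$$
X=x\mathbf 1-I_1\Pi p-I_2(I-\Pi)p,\qquad X^*=x\mathbf 1-\tau\Pi p^*-I_2(I-\Pi)p^*.
$$
If $G_i'(X_i)=p_i$ for all $i$, then $\psi$ is the fixed point. If $G_i'(X_i^*)=p_i^*$ for all $i$, then $\nabla\mathcal L(\psi^*)=0$, so $\psi^*$ is the minimizer.

Choose $\rho\in(I_1/\tau,1)$. At $(p,p^*)=(\mathbf 1,\rho\mathbf 1)$, and hence nearby,
$$
p_i>p_i^*>0,\qquad x>X_i>X_i^* .
$$
We can therefore choose a smooth nondecreasing $G_i'$ that vanishes far to the left, equals $p_i^*$ at $X_i^*$, and equals $p_i$ on $[X_i,\infty)$. Its primitive $G_i$, taken to vanish far to the left, satisfies Assumption 1. Since $x>X_i$, the first sweep returns $\psi$.

At the base point, both value vectors (5) are zero. The maps $p\mapsto(X_ip_i)_i$ and $p^*\mapsto(X_i^*p_i^*)_i$ have Jacobians $xI+O(1)$ there, so they are locally invertible for large $x$. Hence every sufficiently small pair of zero-sum vectors occurs. Multiplying $x$, $p$ and $p^*$ by $s>0$ preserves the strict inequalities and multiplies both value vectors by $s^2$. Thus every pair occurs. ∎

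## 6. Conclusion

For nonnegative convex state costs and a quadratic control cost, the forward–backward iteration of NDDV has the exact worst-case loss ratio $\Gamma(\tau)$. More sweeps, more data and a finer time grid do not remove this error. The loss estimate also gives no guarantee on the ranking of the data points. Adding the omitted term $-\Pi Y_t\,dt$ to the co-state equation removes the bias, since a fixed point then satisfies the optimality condition of (2).

The lower bounds apply to every class that contains our instances, including that of [1]. The upper bound assumes fixed weights and costs that do not depend directly on the mean. We have not determined the sharp constant for point-dependent control costs, or for weights that are learned together with the control.
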